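\documentclass{amsart}
\usepackage{amssymb,amsmath,mathrsfs,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\re}{\mathbb{R}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\QM}{\mathit{QM}}
\newcommand{\st}{\mathit{s.t.}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fa}{\mathfrak{a}}

\begin{document}

\title[Finite termination for robust approximations of CCO]{Finite termination for robust approximations of chance constrained optimization: a Hilbert-type theorem for ellipsoids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The robust approximation of a polynomially perturbed chance constraint requires a polynomial of degree $d$ in $r$ random variables to be nonnegative on an ellipsoid. Rao, Yang, Zhou and Zhong proved that their semidefinite algorithm terminates if the optimal polynomial has finitely many critical zeros and belongs to the quadratic module of the ellipsoid. We remove the membership hypothesis for quartic perturbations in three variables and for cubic perturbations in up to five variables. For arbitrary $r$ and $d$, we derive it from a local condition that allows Hessians of corank three. We also show that it cannot be removed for quintics in three variables or cubics in seven. Together with the classical cases, this decides whether the hypothesis is needed for every pair $(r,d)$ except $(6,3)$.
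\end{abstract}

\maketitle

\section{Introduction}

In chance constrained optimization (CCO), a decision $x\in X\subseteq\re^n$ is made before a random vector $\xi\in\re^r$ is observed, and a constraint may fail with probability at most $\epsilon$:
\[
\min_{x\in X}\ f(x)\quad \st\quad \mathbb{P}\{\xi: h(x,\xi)\ge 0\}\ge 1-\epsilon .
\]
Throughout, $X$ and $f:\re^n\to\re$ are convex, and $h$ is a polynomial that is affine in $x$ and has degree at most $d$ in $\xi$. Rao, Yang, Zhou and Zhong \cite{RYZZ} choose an ellipsoid
\[
U=\{\xi\in\re^r: g(\xi)\ge0\},\qquad g(\xi)=\Gamma-(\xi-\mu)^T\Lambda^{-1}(\xi-\mu),
\]
with $\Gamma>0$ and $\Lambda\succ0$, and consider the robust approximation
\begin{equation}\label{eq:robust}
f^{\min}:=\min_{x\in X}\ f(x)\quad\st\quad h(x,\xi)\ge0\quad\forall\,\xi\in U .
\end{equation}
Their algorithm replaces nonnegativity on $U$ by membership in truncations of the quadratic module $\QM[g]$, and stops when a rank test succeeds. Their finite convergence theorem \cite[Theorem~3.5]{RYZZ} builds on Nie \cite{Nie13,Nie15}. It concerns a strictly feasible problem with a minimizer $x^*$, and places two hypotheses on $p=h(x^*,\cdot)$:
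\begin{itemize}
\item[(H1)] $p$ has finitely many zeros in $U$;
\item[(H2)] $p\in\QM[g]$.
\end{itemize}
In \cite{RYZZ}, finiteness is required of the critical points of value zero. This implies (H1), since every zero in $U$ is such a point.

Hypothesis (H2) says that $x^*$ is feasible for one of the relaxations. The theorem therefore assumes that some relaxation is exact, and concludes that the test detects this. We ask when exactness itself can be proved, that is, when (H1) implies (H2).

The following is known. Hypothesis (H2) always holds for $d\le2$ by the S-lemma \cite{PT07}, and for $r\le2$ by Scheiderer \cite{Sch03,Sch06}. It can fail in every dimension $r\ge3$ \cite{Sch00}. The usual counterexamples are Hilbert's nonnegative forms that are not sums of squares \cite{Hil88}, with $(r,d)=(3,6)$ and $(4,4)$. For $r\ge3$, the standard way to obtain (H2) is to assume strict complementarity and second order sufficiency at every zero \cite{Mar08,Nie14}. Huang, Nie and Yuan \cite{HNY} use these conditions for generalized moment problems, and Huang \cite{Hua26} bounds the exact order under them. Conditions on Newton diagrams are studied in \cite{Sek15}, and cubics on the two-dimensional sphere in \cite{Hild22}. Without such conditions, Blomenhofer et al.\ \cite{B26} have announced the error bound $O(k^{-4})$ for the $k$th relaxation on the ball. This does not tell us when the error vanishes.

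\subsection*{Contribution}
Our results concern the algorithm of \cite{RYZZ} without any modification.
\begin{itemize}
\item We prove that (H2) can be deleted from the finite convergence theorem when $(r,d)$ is $(3,3)$, $(4,3)$, $(5,3)$ or $(3,4)$. The zeros may be arbitrarily degenerate. The pair $(3,4)$ is the format of the portfolio model, and of two other experiments, in \cite{RYZZ}.

\item For all $r$ and $d$, we derive (H2) from a condition on derivatives of order at most four at the zeros. The optimality conditions of \cite{Nie14,HNY,Hua26} say that a certain Hessian is nonsingular, whereas we allow corank up to three. The main tool is Theorem~\ref{thm:germ}, an extension of Hilbert's theorem on ternary quartics to power series.

\item We construct polynomials with a single zero that violate (H2) for $(r,d)=(3,5)$ and $(7,3)$.
\end{itemize}
Table~\ref{tab} shows the outcome. We have not been able to decide the pair $(6,3)$.

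\begin{table}[ht]
\caption{Does (H1) imply (H2)? Bold entries are proved here.}\label{tab}
\begin{tabular}{cccccc}
\toprule
 & $r\le2$ & $r=3$ & $r=4,5$ & $r=6$ & $r\ge7$\\
\midrule
$d\le2$ & yes & yes & yes & yes & yes\\
$d=3$ & yes & \textbf{yes} & \textbf{yes} & open & \textbf{no}\\
$d=4$ & yes & \textbf{yes} & no & no & no\\
$d=5$ & yes & \textbf{no} & no & no & no\\
$d\ge6$ & yes & no & no & no & no\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sc:pre} collects the tools we use. Section~\ref{sc:alg} states the main theorems and reduces them to questions about sums of squares. These are answered in Section~\ref{sc:germ} for zeros of corank three, and in Section~\ref{sc:low} for quartics and cubics. The counterexamples are in Section~\ref{sc:ex}, and open questions are in Section~\ref{sc:con}.

\section{Preliminaries}\label{sc:pre}

\subsection*{Notation}
We abbreviate ``sum of squares'' to SOS. The set $\QM[g]$ consists of the polynomials $\sigma_0+g\sigma_1$ with $\sigma_0,\sigma_1$ SOS. In $\QM[g]_{2k}$, both summands have degree at most $2k$. For a vector $z=(z_\alpha)_{|\alpha|\le2k}$, put $\langle \sum p_\alpha\xi^\alpha,z\rangle=\sum p_\alpha z_\alpha$ and $M_\ell[z]=(z_{\alpha+\beta})_{|\alpha|,|\beta|\le\ell}$. The dual cone of $\QM[g]_{2k}$ is $\mathscr{S}[g]_{2k}$. The rings of convergent and formal power series are $\re\{v\}$ and $\re[[v]]$. After an affine change of variables and a scaling, we assume $g=1-\|\xi\|^2$ unless stated otherwise.

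\subsection{Sums of squares}
We use five published results.
\begin{itemize}
\item[(F1)] Every nonnegative quartic form in three variables is SOS. This is false in four variables \cite{Hil88}.
\item[(F2)] A nonnegative quartic form in four variables with infinitely many zeros in $\RP^3$ is SOS \cite{CLR80}.
\item[(F3)] A nonnegative polynomial in $w_1,\dots,w_N$ that has degree at most two in $(w_2,\dots,w_N)$ is SOS. This is the factorization theorem for univariate positive semidefinite matrix polynomials; see \cite[\S7]{CLR80}.
\item[(F4)] A nonnegative analytic germ in at most two variables is a sum of two squares of analytic germs \cite{BR75}.
\item[(F5)] Let a polynomial be nonnegative on the unit sphere, with finitely many zeros there. If it is SOS in the completed local ring of the sphere at each zero, then it is SOS in the coordinate ring of the sphere \cite[Corollary~3.17]{Sch03}.
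\end{itemize}

\subsection{Germs at the zeros}
We call an analytic germ SOS if it is a finite sum of squares of formal power series. This property is preserved by coordinate changes, by restriction to submanifolds, and by multiplication with a germ that is positive at the origin.

We recall the splitting lemma. Let $\varphi(w,v)$ be a germ with $\nabla_w\varphi(0)=0$ and $\nabla_w^2\varphi(0)\succ0$, and let $w(v)$ be the local solution of $\nabla_w\varphi=0$. By Taylor's formula, $\varphi(w,v)-\varphi(w(v),v)$ is a quadratic form in $w-w(v)$ whose analytic coefficient matrix is positive definite at the origin. A Cholesky factorization gives
\begin{equation}\label{eq:split}
\varphi=\|\tilde w\|^2+\psi(v),\qquad \psi(v):=\varphi(w(v),v),
\end{equation}
where $(\tilde w,v)$ are again local coordinates.

Now suppose $\varphi\ge0$ and $\varphi(0)=0$. Its \emph{corank} is the dimension of the kernel of its Hessian. If the $v$-space is this kernel, we call $\psi$ the \emph{residual germ}. It is nonnegative and has no terms of degree below four. Its quartic part $\psi_4$, the \emph{residual quartic}, depends only on derivatives of $\varphi$ of order at most four. Applying (F4) to $\psi$ gives the following standard fact.

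\begin{lemma}\label{lem:two}
A nonnegative germ of corank at most two is SOS.
\end{lemma}

Let $p\ge0$ on $U$. As usual, we regard $p$ as a function on the sphere $\xi_0^2+\|\xi\|^2=1$. The \emph{germ of $p$ at a zero} $\zeta\in U$ is the germ of this function at $(\sqrt{g(\zeta)},\zeta)$. It has $r$ variables.

\begin{lemma}\label{lem:lg}
Let $p\ge0$ on $U$ have finitely many zeros in $U$. Then $p\in\QM[g]$ if and only if its germ at each zero is SOS.
\end{lemma}
\begin{proof}
Necessity holds because $g=\xi_0^2$ on the sphere. Conversely, (F5) and the symmetry $\xi_0\mapsto-\xi_0$ give $p=\sum(a_i+\xi_0b_i)^2$ on the sphere, with $a_i,b_i\in\re[\xi]$. The part even in $\xi_0$ reads $p=\sum a_i^2+g\sum b_i^2$.
\end{proof}

\begin{definition}
A zero of $p$ is \emph{mild} if its germ has corank at most two, or if it has corank three and the residual quartic has finitely many zeros in $\RP^2$, all of multiplicity two.
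\end{definition}

At an interior zero, the germ is just $p$. At a boundary zero, $\nabla p=\lambda\nabla g$ with $\lambda\ge0$. The Hessian of the germ then has two diagonal blocks: $2\lambda$, and $\nabla^2(p-\lambda g)$ on the tangent space of $\partial U$. Thus corank zero means strict complementarity together with second order sufficiency.

\subsection{Coordinates at a boundary zero}
After a rotation, a given boundary zero is $e_r=(0,\dots,0,1)$. The map
\[
(y,t)\longmapsto \xi=\Big(\frac{2y}{1+t},\frac{1-t}{1+t}\Big)
\]
is a bijection from $\Omega:=\{(y,t)\in\re^{r-1}\times\re: t\ge\|y\|^2\}$ onto $U\setminus\{-e_r\}$. The formula $P(y,t)=(1+t)^dp(\xi)$ defines a bijection $p\mapsto P$ between polynomials of degree at most $d$. The coefficient of $t^d$ in $P$ is $p(-e_r)$, and $p\ge0$ on $U$ if and only if $P\ge0$ on $\Omega$. By stereographic projection, the germ of $p$ at $e_r$ is, up to a positive factor,
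\begin{equation}\label{eq:phi}
\varphi(y,u)=P(y,\|y\|^2+u^2).
\end{equation}
This polynomial is nonnegative on all of $\re^r$.

\section{Finite termination of the algorithm}\label{sc:alg}

\subsection{The semidefinite relaxations}
For $k\ge k_0:=\max\{\lceil d/2\rceil,1\}$, the $k$th relaxation of \eqref{eq:robust} and its Lagrange dual are
\begin{align}
f_k^{sos}&:=\inf\{f(x): x\in X,\ h(x,\cdot)\in\QM[g]_{2k}\},\label{eq:sos}\\
f_k^{mom}&:=\sup_{z\in\mathscr{S}[g]_{2k}}\ \inf_{x\in X}\ \big(f(x)-\langle h(x,\cdot),z\rangle\big).\label{eq:mom}
\end{align}
For linear $f$ and a cone $X$, these are the programs (3.4) and (3.5) of \cite{RYZZ}. Algorithm~3.1 of that paper increases $k$ until both are solvable with the same value and the computed maximizer $z$ satisfies
\begin{equation}\label{eq:flat}
\operatorname{rank}M_\ell[z]=\operatorname{rank}M_{\ell-1}[z]\quad\text{for some }\ell\in[k_0,k].
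\end{equation}
Its output is then optimal for \eqref{eq:robust} \cite[Corollary~3.3]{RYZZ}. We call \eqref{eq:robust} \emph{strictly feasible} if $h(\hat x,\cdot)>0$ on $U$ for some $\hat x\in X$.

\subsection{Convergence properties}

\begin{theorem}\label{thm:main}
Let \eqref{eq:robust} be strictly feasible, with a minimizer $x^*$ such that $p=h(x^*,\cdot)$ has finitely many zeros in $U$. Assume one of the following:
\begin{itemize}
\item[(i)] $r\le2$, or $d\le2$, or $(r,d)\in\{(3,3),(4,3),(5,3),(3,4)\}$;
\item[(ii)] $r$ and $d$ are arbitrary, and every zero of $p$ in $U$ is mild.
\end{itemize}
Then $p\in\QM[g]$. For all large $k$, both \eqref{eq:sos} and \eqref{eq:mom} attain the value $f^{\min}$, and every maximizer of \eqref{eq:mom} satisfies \eqref{eq:flat}. Hence the algorithm terminates.
\end{theorem}

The list in (i) cannot be enlarged, except possibly by one pair.

\begin{theorem}\label{thm:sharp}
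Suppose $(r,d)$ is not listed in Theorem~\ref{thm:main}(i) and is not $(6,3)$. Then there is a strictly feasible instance with $X=\re$ and $f(x)=x$ such that $h(x^*,\cdot)$ has exactly one zero in $U$, and $f_k^{sos}>f^{\min}$ for all $k$. The algorithm does not terminate on this instance.
\end{theorem}

Theorem~\ref{thm:sharp} is proved in Section~\ref{sc:ex}. In the proof below, the step from $p\in\QM[g]$ to termination follows the ideas of \cite{Nie13,Nie15,RYZZ}. We include it because our finiteness assumption involves only the zeros in $U$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Under (ii), all germs of $p$ at its zeros are SOS by Lemma~\ref{lem:two}, \eqref{eq:split} and Theorem~\ref{thm:germ}. So $p\in\QM[g]$ by Lemma~\ref{lem:lg}. This includes the case $r\le2$. The case $d\le2$ is the S-lemma, and the other cases of (i) are Theorems~\ref{thm:quartic} and~\ref{thm:cubic}.

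Thus $x^*$ is feasible for \eqref{eq:sos} when $k$ is large, and $f_k^{mom}\le f_k^{sos}=f^{\min}$. By strict feasibility and convex duality, there is a finite nonnegative measure $\nu$ on $U$ with
\[
\inf_{x\in X}\Big(f(x)-\int h(x,\xi)\,d\nu\Big)=f^{\min}.
\]
Its moments attain the value $f^{\min}$ in \eqref{eq:mom}. Any maximizer $z$ satisfies both $f^{\min}\le f(x^*)-\langle p,z\rangle$ and $\langle p,z\rangle\ge0$. Hence $\langle p,z\rangle=0$.

Choose monic univariate polynomials $\pi_1(\xi_1),\dots,\pi_r(\xi_r)$ of the same positive degree that vanish at the zeros of $p$ in $U$. Since $\QM[g]$ is closed under multiplication, the Positivstellensatz \cite[Chapter~2]{Mar08} gives an integer $m\ge1$ and polynomials $a_j$ with $a_jp-\pi_j^{2m}\in\QM[g]$. Put $D=\deg\pi_j^m$ and $\ell=\max\{k_0,rD\}$. As $\QM[g]$ is archimedean, there is a constant $C$ with $C-\xi^{2\alpha}a_j\in\QM[g]$ for all $j$ and all $|\alpha|=\ell-D$. Then
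\[
Cp-(\xi^\alpha\pi_j^m)^2=(C-\xi^{2\alpha}a_j)p+\xi^{2\alpha}(a_jp-\pi_j^{2m})\in\QM[g].
\]
For large $k$, these finitely many polynomials lie in $\QM[g]_{2k}$. It follows that each $\xi^\alpha\pi_j^m$ is in the kernel of $M_\ell[z]$. Every monomial of degree $\ell$ is the leading term of one of them. So the columns of degree $\ell$ are combinations of columns of lower degree, and \eqref{eq:flat} holds.
\end{proof}

\section{Zeros of corank three}\label{sc:germ}

Hilbert's theorem writes the leading form of a residual germ in three variables as a sum of squares. If that form has real zeros, the higher terms are not a small perturbation of it. We will decompose the germ near each of these directions, and then rotate the local decompositions, one order at a time, into a single one.

At an isolated real zero of multiplicity two, a nonnegative germ in two variables equals $s_1^2+s_2^{2\nu}$ in suitable coordinates, for some $\nu\ge1$. This follows from \eqref{eq:split}. Such a germ has essentially one SOS decomposition.

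\begin{lemma}\label{lem:rigid}
Let $c\in\re[[s_1,s_2]]^N$ satisfy $\|c\|^2=s_1^2+s_2^{2\nu}$. Then $Oc=(s_1,s_2^\nu,0,\dots,0)^T$ for an orthogonal matrix $O$ over $\re[[s_1,s_2]]$. In particular, the entries of $c$ generate the ideal $(s_1,s_2^\nu)$.
\end{lemma}
\begin{proof}
Setting $s_1=0$ shows that $c=s_1a+s_2^\nu b$ for some vectors $a,b$. Give $s_1,s_2$ the weights $\nu,1$. Comparing terms of weight $2\nu$ shows that $a(0),b(0)$ are orthonormal. By Gram--Schmidt orthonormalization we may assume $c=(c_1,c_2,0,\dots,0)^T$. In the factorial ring $\mathbb{C}[[s_1,s_2]]$ we have
\[
(c_1+ic_2)(c_1-ic_2)=(s_1+is_2^\nu)(s_1-is_2^\nu),
\]
with nonunits on the left and primes on the right. So $c_1\pm ic_2=\omega(s_1+is_2^\nu)$ for one choice of sign, where $\omega\bar\omega=1$. Multiplication by $\bar\omega$ is a rotation.
\end{proof}

\begin{lemma}\label{lem:base}
Let $G$ be a nonnegative ternary quartic form with finitely many zeros in $\RP^2$, all of multiplicity two. Then $G=\sum q_i^2$ for real quadratic forms $q_i$ that have no nonreal common zero in $\mathbb{CP}^2$.
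\end{lemma}
\begin{proof}
Let $\zeta_1,\dots,\zeta_m$ be the zeros, with local normal forms $s_1^2+s_2^{2\nu_j}$. Let $V$ be the space of real quadratic forms that lie in $(s_1,s_2^{\nu_j})$ at $\zeta_j$ for every $j$. For $q\in V$, the ratio $q^2/G$ is bounded. So $G$ remains nonnegative after we subtract a small multiple of the sum of the squares of a basis of $V$. By (F1) and Lemma~\ref{lem:rigid}, we get $G=\sum q_i^2$ where the $q_i$ span $V$.

If $\sum\nu_j\le2$, then $V$ consists of all conics, or of those through one point, through two points, or through one point with a given tangent. None of these systems has a nonreal base point.

Let $\sum\nu_j\ge3$. The greatest common divisor of the $q_i$ is a real form. It is not linear, because $G$ has finitely many zeros. It is not quadratic, by Lemma~\ref{lem:rigid}. Hence $V$ contains two coprime forms. By B\'ezout's theorem they meet in four points, counted with multiplicity. The $\zeta_j$ account for at least $\sum\nu_j\ge3$ of these, which leaves no room for a conjugate pair.
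\end{proof}

\begin{theorem}\label{thm:germ}
Let $\psi=\psi_4+\psi_5+\cdots\in\re\{v_1,v_2,v_3\}$ be nonnegative near the origin, where $\psi_j$ is homogeneous of degree $j$. If $\psi_4$ has finitely many zeros in $\RP^2$, all of multiplicity two, then $\psi$ is SOS.
\end{theorem}
\begin{proof}
Choose linear coordinates such that no real projective zero of $\psi_4$ lies on $v_1=0$. Substitute $v=\tau(1,\eta)$ with $\eta=(\eta_1,\eta_2)$, and put
\[
S=\re[\eta],\qquad \Psi=\tau^{-4}\psi(\tau,\tau\eta)=\sum_{j\ge0}\tau^j\psi_{4+j}(1,\eta).
\]
Let $q\in S^N$ be the vector with entries $q_i(1,\eta)$, where the $q_i$ come from Lemma~\ref{lem:base}. We may append zero entries to it. The complex zeros of the ideal $I=(q)$ are finitely many real points $\zeta$. So the $I$-adic completion $\hat S$ of $S$ is the product of the rings $\re[[\eta-\zeta]]$. It is the zero ring if there are no such points.

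\smallskip
\emph{Step 1: local decompositions.} At each point $(\tau,\eta)=(0,\zeta)$, the germ $\Psi$ is analytic and nonnegative, and its Hessian is nonzero. It is SOS by Lemma~\ref{lem:two}. Setting $\tau=0$ gives a decomposition of $\psi_4(1,\eta)$. By Lemma~\ref{lem:rigid}, an orthogonal matrix over $\re[[\eta-\zeta]]$ carries this decomposition to $q$. Hence, for large $N$, there is a vector
\[
c\in\hat S[[\tau]]^N\quad\text{with}\quad \|c\|^2=\Psi,\quad c\equiv q\pmod\tau .
\]

\smallskip
\emph{Step 2: division with a degree bound.} Let $j\ge1$. Suppose $\rho\in S$ has degree at most $4+j$, and $\gamma\in\hat S^N$ satisfies $q^T\gamma=\rho$ in $\hat S$. We claim that there are $\beta\in S^N$ and a skew-symmetric matrix $K$ over $\hat S$ such that
\begin{equation}\label{eq:div}
\deg\beta\le2+j,\qquad q^T\beta=\rho\ \text{ in }S,\qquad \gamma=\beta+Kq\ \text{ in }\hat S^N .
\end{equation}

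Since $S/I=\hat S/I\hat S$, some $\beta\in S^N$ satisfies $q^T\beta=\rho$. The relations among the entries of $q$, modulo those of the form $Kq$ with $K$ skew-symmetric, make up the first Koszul homology module of $q$. This module is annihilated by $I$ \cite[Chapter~17]{Eis95}, and $\hat S$ is flat over $S$. It is therefore unchanged when we pass from $S$ to $\hat S$. So the relation $\gamma-\beta$ is a polynomial relation plus a vector $Kq$. After adding that polynomial relation to $\beta$, only the degree bound remains to be arranged.

Suppose $\delta:=\deg\beta>2+j$. Let $\bar\beta$ and $\bar q$ be the homogeneous parts of $\beta$ and $q$ of degrees $\delta$ and $2$. Then $\bar q^T\bar\beta=0$. The binary forms $\bar q_i=q_i(0,\eta)$ have no common zero in $\mathbb{CP}^1$. After a constant change of basis $q\mapsto Tq$, $\beta\mapsto T^{-T}\beta$, we may assume that $\bar q_1,\bar q_2$ are coprime. Their ideal then contains all binary forms of degree at least three, and in particular all entries of $\bar\beta$. By subtracting Koszul relations we can make $\bar\beta_i=0$ for $i\ge3$. What is left is a multiple of $(\bar q_2,-\bar q_1,0,\dots,0)^T$. Thus $\bar\beta=\bar K\bar q$ for a skew-symmetric matrix $\bar K$ of forms of degree $\delta-2$, and this conclusion does not depend on the basis. Replacing $\beta$ by $\beta-\bar Kq$ lowers the degree. Repetition proves \eqref{eq:div}.

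\smallskip
\emph{Step 3: successive rotations.} Put $b_0=q$ and write $c=\sum\tau^ic_i$. Suppose that for each $i<j$, the coefficient $c_i$ is the image of a vector $b_i\in S^N$ of degree at most $2+i$. The polynomial
\[
\rho_j=\frac12\Big(\psi_{4+j}(1,\eta)-\sum_{0<i<j}b_i^Tb_{j-i}\Big)
\]
has degree at most $4+j$, and $q^Tc_j=\rho_j$ in $\hat S$. Step~2 gives $b_j\in S^N$ of degree at most $2+j$ with $q^Tb_j=\rho_j$ and $c_j=b_j+Kq$. Replace $c$ by $\exp(-\tau^jK)c$. This preserves $\|c\|^2$ and $c_0,\dots,c_{j-1}$, and it changes $c_j$ to $b_j$.

By induction we obtain all $b_j$, and $\|\sum\tau^jb_j\|^2=\Psi$ in $S[[\tau]]$. By the degree bounds, $B_j(v)=v_1^{2+j}b_j(v_2/v_1,v_3/v_1)$ is a vector of forms of degree $2+j$. Therefore $\psi=\|\sum_jB_j\|^2$ in $\re[[v]]$.
\end{proof}

\section{Quartic and cubic perturbations}\label{sc:low}

In low degree, the zeros that are not mild have enough structure to be treated directly.

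\subsection{Quartics in three variables}

\begin{theorem}\label{thm:quartic}
Let $r=3$ and $\deg p\le4$. If $p\ge0$ on $U$ and $p$ has finitely many zeros in $U$, then $p\in\QM[g]$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:two} and~\ref{lem:lg}, it suffices to treat a zero $\zeta$ whose germ has zero Hessian. This germ has no terms of degree below four. If $\zeta$ is interior, then $p$ is a nonnegative quartic form in $\xi-\zeta$, and (F1) applies.

Let $\zeta=e_3$, and write $v=(y_1,y_2,u)$ in \eqref{eq:phi}. The forms $y_1,y_2,\|v\|^2$ are algebraically independent. So every monomial $y^\alpha t^j$ of $P$ has $|\alpha|+2j\ge4$, and $i:=4-|\alpha|-j$ lies between $0$ and $j$. Replace each such monomial by $y^\alpha t^{j-i}\|v\|^{2i}$. This turns $P$ into a quartic form $G(v,t)$ in four variables with
\[
G(v,\|v\|^2)=\varphi(v),\qquad G(v,0)=\varphi_4(v),
\]
where $\varphi_4$ is the quartic part of $\varphi$. Every point $(v,t)$ with $v\ne0$ and $t\ne0$ is a multiple of a point on $t=\|v\|^2$. Hence $G\ge0$. If $G$ is SOS, so is $\varphi$. There are three cases.

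If $\varphi_4$ has infinitely many zeros in $\RP^2$, then $G$ is SOS by (F2).

Suppose $\varphi_4$ has a real zero of multiplicity four. After a linear change of $v$, the form $G(v,0)$ does not involve $v_1$. Since $G$ is nonnegative and vanishes at $(1,0,0,0)$, we can write
\[
G=v_1^2G_2+2v_1G_3+G_4 ,
\]
where the $G_j$ are forms in $(v_2,v_3,t)$, and $G_2,G_3$ vanish on $t=0$. As $G_2\ge0$, we have $G_2=ct^2$ with $c\ge0$, and $G_3=tq$ for a quadratic form $q$. If $c=0$, then $q=0$ and $G=G_4$. If $c>0$, then
\[
G=c(v_1t+q/c)^2+(G_4-q^2/c),
\]
and minimizing over $v_1$ for $t\neq0$ shows that the last term is nonnegative. Either way, $G$ is SOS by (F1).

In the remaining case, $\varphi$ is SOS by Theorem~\ref{thm:germ}.
\end{proof}

\subsection{Cubics in at most five variables}
The next two lemmas hold in every dimension.

\begin{lemma}\label{lem:rankone}
Let $P(v,t)$ have degree at most three, with $v\in\re^N$. Suppose $\varphi(v)=P(v,\|v\|^2)$ is nonnegative on $\re^N$, vanishes at the origin, and has a Hessian of rank at most one there. Then $\varphi$ is a sum of squares of polynomials.
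\end{lemma}
\begin{proof}
Replacing the monomials $t$, $tv_i$, $t^2$ in $P$ by $\|v\|^2$, $\|v\|^2v_i$, $t\|v\|^2$ does not change $\varphi$. So, after a rotation and multiplication by a positive constant,
\[
\varphi=\kappa v_1^2+C(v,\|v\|^2),
\]
where $\kappa\in\{0,1\}$ and $C(v,t)$ is a cubic form. The polynomial
\[
F(w)=\|w\|^6\varphi(w/\|w\|^2)=\kappa w_1^2\|w\|^2+C(w,1)
\]
is nonnegative. Its degree in $(w_2,\dots,w_N)$ is at most three, and hence at most two. By (F3), it is a sum of squares of quadratics, whose quadratic parts must vanish on $w_1=0$. Thus $F=\|w_1Tw+l(w,1)\|^2$, where $T^TT=\kappa I$ and $l$ is a vector of linear forms. It follows that
\[
C(v,t)=2v_1(Tv)^Tl(v,t)+t\|l(v,t)\|^2 .
\]
Put $l=l(v,\|v\|^2)$. If $\kappa=0$, then $\varphi=\|v\|^2\|l\|^2$. If $\kappa=1$, then
\[
\varphi=\big(v_1+(Tv)^Tl\big)^2+\Big(\|Tv\|^2\|l\|^2-\big((Tv)^Tl\big)^2\Big),
\]
which is SOS by Lagrange's identity.
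\end{proof}

\begin{lemma}\label{lem:cubicthree}
Let $P(y,t)$ have degree at most three and be nonnegative on $\Omega$, with finitely many zeros there. Suppose $P(0)=0$, $\nabla P(0)=0$, and the germ \eqref{eq:phi} has corank three. Then this germ is SOS.
\end{lemma}
\begin{proof}
Every ray from the origin with $t>0$ starts inside $\Omega$. So the quadratic part of $P$ is positive semidefinite. Its restriction to $t=0$ has a two-dimensional kernel. Rotate $y=(y',v)$ so that this kernel is the space of $v\in\re^2$. The quadratic part is then $\|w\|^2+\gamma t^2$, where $\gamma\ge0$ and $w=Ty'+ct$ with $T$ invertible. In the coordinates $(w,v,t)$, the polynomial $P$ has no cubic terms in $v$ alone, since these would be the leading terms of $\varphi$ on $w=u=0$. Hence
\begin{equation}\label{eq:P}
P=\|w\|^2+\gamma t^2+tB(v,t)+2w^TA(v,t)+C .
\end{equation}
Here $B$ and the entries of $A$ are quadratic forms, and $C$ is a cubic form in the ideal $(w)^2$.

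Put $s=t-\|y\|^2$, which equals $u^2$ in \eqref{eq:phi}. Then $(w,v,s)$ are local coordinates, and
\begin{equation}\label{eq:t}
t=s+\|v\|^2+E(w,t)
\end{equation}
for a quadratic form $E$. Apply \eqref{eq:split} to the variables $w$, with $(v,s)$ fixed. This gives a critical point $w(v,s)$ and a germ $\psi(v,s)$ that is nonnegative for $s\ge0$. We must show that $\psi(v,u^2)$ is SOS. Note that $\psi(v,0)$ is SOS by (F4).

Give $v$ weight one and $w,s,t$ weight two. By \eqref{eq:P} and \eqref{eq:t}, we have $w(v,s)=-A(v,0)$ up to terms of higher weight, and
\begin{equation}\label{eq:lead}
\psi=\gamma(s+\|v\|^2)^2+(s+\|v\|^2)B(v,0)-\|A(v,0)\|^2+(\text{weight}\ge5).
\end{equation}

\emph{Case $\gamma>0$.} Setting $s=0$ in \eqref{eq:lead} gives $\gamma\|v\|^2+B(v,0)\ge0$. Therefore the leading form of $(\psi(v,u^2)-\psi(v,0))/u^2$, which is $\gamma u^2+2\gamma\|v\|^2+B(v,0)$, is positive definite. This quotient is SOS, and so is $\psi(v,u^2)$.

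\smallskip
\emph{Case $\gamma=0$.} On the subspace $w=0$ we have $P=tB(v,t)$. Since $P$ has no segment of zeros in $\Omega$, we get $B>0$ for $t>0$. So, after a rotation $v=(v',v'')$, the form $B$ is a positive definite form in the variables $e=(v',t)$. By \eqref{eq:lead}, $\|A(v,0)\|^2\le\|v\|^2B(v,0)$. Hence $A$ vanishes where $e=0$.

Substitute $w=w(v,s)$, so that $w$ and $t$ become series in $\re\{v,s\}$. Let $\fm=(v,s)$ and $\fa=(v',t)$ be ideals of this ring, and let $\fn$ be the maximal ideal of $\re\{v\}$. The equation for the critical point is
\[
2w+2A+\nabla_wC+(\partial_tP)\,\nabla_wt=0 .
\]
The entries of $A$ lie in $\fm\fa$, and those of $\nabla_wC$ lie in $\fm\cdot(w)$. Also $\partial_tP\in\fm^2$, and the entries of $\nabla_wt$ lie in $(w,t)$ by \eqref{eq:t}. Nakayama's lemma gives $(w)\subseteq\fm\fa$. As $t-s\in\fm^2$, equation \eqref{eq:P} yields $\psi\in sB(e)+\fm^2\fa^2$. Thus
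\[
\psi\in H(e)+sB(e)+s\,\fm\fa^2
\]
for a quadratic form $H$ with coefficients in $\fn^2$. Every element of $B(e)+\fm\fa^2$ is SOS, by a Cholesky factorization. So it suffices to find an SOS germ $\sigma$ with
\begin{equation}\label{eq:goal}
H(e)-\sigma\in s\,\fm\fa^2 .
\end{equation}
Let $t_0=t(v,0)=\|v\|^2+O(\|v\|^4)$ and $e_0=(v',t_0)$. Then $H(e_0)=\psi(v,0)=c_1^2+c_2^2$ with $c_i\in\re\{v\}$.

If $\dim v'=0$, then $H(e)=H_0(v)t^2$ with $H_0\ge0$. By (F4) we can take $\sigma=H(e)$.

If $\dim v'=2$, then $\fa=\fm$, and $H(e)-H(e_0)\in(s)\cap\fm^4=s\,\fm^3$. We take $\sigma=H(e_0)$.

Finally, let $v'=v_1$. The series $H(e_0)$ has order at least four, and order at least six on $v_1=0$. So
\[
c_i\in(v_1^2,v_1v_2,v_2^3)=\fn\cdot(v_1,t_0).
\]
Write $c_i=L_i(e_0)$, where $L_i$ is a linear form with coefficients in $\fn$. The binary quadratic form $H'=H-L_1^2-L_2^2$ has coefficients in $\fn^2$ and vanishes at $(v_1,t_0)$. Since $v_1$ and $t_0$ are coprime, Gauss's lemma gives
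\[
H'(T_1,T_2)=(t_0T_1-v_1T_2)(a_1T_1+a_2T_2),\qquad a_1,a_2\in\re\{v\}.
\]
The coefficients of $T_2^2$ and $T_1T_2$ show that $a_2,a_1\in\fn$. Hence
\[
H'(e)=(t_0-t)\,v_1(a_1v_1+a_2t)\in s\,\fm\fa^2,
\]
and $\sigma=L_1(e)^2+L_2(e)^2$ satisfies \eqref{eq:goal}.
\end{proof}

\begin{theorem}\label{thm:cubic}
Let $r\le5$ and $\deg p\le3$. If $p\ge0$ on $U$ and $p$ has finitely many zeros in $U$, then $p\in\QM[g]$.
\end{theorem}
\begin{proof}
We apply Lemma~\ref{lem:lg}. Consider a line through an interior zero, in a kernel direction of the Hessian. On it, $p$ is a multiple of the cube of the parameter and does not change sign, so it vanishes identically. This is excluded, so interior zeros have corank zero.

At a boundary zero, take $P$ and $\varphi$ as in \eqref{eq:phi}. Then $\nabla_yP(0)=0$ and $a:=\partial_tP(0)\ge0$.

Suppose $a>0$. The germ $\varphi(y,0)$ has at most four variables, so its Hessian has rank at most one or corank at most two. It is SOS by Lemma~\ref{lem:rankone} or Lemma~\ref{lem:two}. The difference $\varphi(y,u)-\varphi(y,0)$ is $u^2$ times a germ with value $a$ at the origin, so it is a square.

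Suppose $a=0$. Since $r\le5$, the Hessian of $\varphi$ has rank at most one, corank at most two, or corank three. These cases are covered by Lemmas~\ref{lem:rankone}, \ref{lem:two} and~\ref{lem:cubicthree}, respectively.
\end{proof}

\section{Examples}\label{sc:ex}

\subsection{Failure of finite convergence}
Our counterexamples follow a pattern of Stengle \cite{Ste79}: add the square of the equation of a hypersurface to a function that is nonnegative, but not SOS, on that hypersurface. We use the surface $q(v_1,v_2)=v_3^3$ with $q$ positive definite. Sums of squares on such surface singularities are studied in \cite{Fer02}. Our task is to realize the obstruction in low degree.

\begin{lemma}\label{lem:horn}
Give $v_1,v_2,v_3$ the weights $3,3,2$. Let $q(v_1,v_2)$ be a positive definite quadratic form, and let $E(v_1,v_2)$ be a quartic form not divisible by $q$. If
\[
b=q-v_3^3+(\text{weight}>6),\qquad R=v_3E+(\text{weight}>14),
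\]
then $b^2+R$ is not SOS in $\re[[v]]$.
\end{lemma}
\begin{proof}
Otherwise $R$ is SOS in $\re[[v]]/(b)$. The associated graded ring for the weight filtration is $\re[v]/(q-v_3^3)$. The polynomial $q-v_3^3$ is irreducible and changes sign. So this ring is a domain in which a sum of squares of nonzero elements is nonzero. Taking initial forms, we see that $v_3E$ is a sum of squares of elements of weight seven.

The only monomials of weight seven are $v_1v_3^2$ and $v_2v_3^2$. Hence $v_3E\equiv v_3^4q'\equiv v_3qq'$ modulo $q-v_3^3$, for a quadratic form $q'(v_1,v_2)$. Since $1,v_3,v_3^2$ is a basis of the graded ring over $\re[v_1,v_2]$, we get $E=qq'$, a contradiction.
\end{proof}

\begin{example}[A quintic in three variables]\label{ex:quintic}
Let
\[
b=g+\xi_1^2-2(1-\xi_3)\xi_2,\qquad p=b^2+\xi_2\xi_1^4+(1-\xi_3)^5 .
\]
On $U$ we have $b^2+\xi_2\xi_1^4\ge0$. This is clear for $\xi_2\ge0$. For $-1\le\xi_2<0$, it follows from $b\ge\xi_1^2$. So $p\ge0$ on $U$, and $e_3$ is its only zero.

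On the sphere, use the local coordinates $v=(\xi_0,\xi_1,\xi_2)$. Then $g=v_1^2$ and $2(1-\xi_3)=\|v\|^2+O(\|v\|^4)$. The term $(1-\xi_3)^5$ has weight at least $20$. So Lemma~\ref{lem:horn} applies with $q=v_1^2+v_2^2$ and $E=v_2^4$. Thus $p\notin\QM[g]$.
\end{example}

\begin{example}[A cubic in seven variables]\label{ex:cubic}
We specify $p$ through $P(y,t)$, where $y=(w,v)\in\re^3\times\re^3$. Put $l=(v_1,2v_2,-t)$ and
\[
P=\|w\|^2-2w^T(v\times l)+t\|l\|^2+(v_3+t)w_3^2 ,
\]
where $\times$ is the cross product. This polynomial has degree three. With $b=v^Tl=v_1^2+2v_2^2-v_3t$, Lagrange's identity gives
\begin{equation}\label{eq:seven}
P=\|w-v\times l\|^2+b^2+(v_3+t)w_3^2+(t-\|v\|^2)\|l\|^2 .
\end{equation}
The third entry of $v\times l$ is $v_1v_2$. On $\Omega$ we have $v_3+t\ge v_3+v_3^2\ge-1/4$. If $v_3+t<0$, then $v_3<0$ and $b\ge|v_1v_2|$, so $(w_3-v_1v_2)^2+b^2\ge w_3^2/2$. Therefore, on all of $\Omega$,
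\[
P\ge\tfrac12\|w-v\times l\|^2+\tfrac12b^2+\|w\|^2\|l\|^2\ge0 .
\]
At a zero with $t>0$ we would have $l\ne0$, hence $w=0$, $v\times l=0$ and $v^Tl=0$. This forces $v=0$, but then $P=t^3>0$. The coefficient of $t^3$ also shows that $p(-e_7)=1$. So $e_7$ is the only zero of $p$ in $U$.

Restrict the germ \eqref{eq:phi} to the submanifold given by $u=0$ and $w=v\times l$, where $t=\|v\|^2+\|w\|^2$. By the implicit function theorem, $v$ is a coordinate system on it. For the weights of Lemma~\ref{lem:horn}, the entries of
\[
w=(-v_2t-2v_2v_3,\ v_1v_3+v_1t,\ v_1v_2)
\]
have weight at least five, and $t=v_3^2+(\text{weight}\ge6)$. By \eqref{eq:seven}, the restriction is
\[
b^2+(v_3+t)v_1^2v_2^2+\|w\|^2\|l\|^2=b^2+v_3v_1^2v_2^2+(\text{weight}\ge16).
\]
Lemma~\ref{lem:horn} applies with $q=v_1^2+2v_2^2$ and $E=v_1^2v_2^2$. Thus $p\notin\QM[g]$.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
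Each pair in question is entrywise at least $(3,5)$, $(7,3)$ or $(4,4)$. For each of these three pairs there is a polynomial $p\notin\QM[g]$ that is nonnegative on $U$ and has exactly one zero there. The first two are given above. For $(4,4)$, take a positive definite quartic form that is not SOS. It exists by (F1), because the cone of SOS quartics is closed. Its germ at the origin is not SOS, as one sees by taking leading forms.

To increase $r$, replace $p$ by $p+\xi_{r+1}^2$. A certificate for this polynomial would restrict to one for $p$. To increase the degree, multiply by $2+\xi_1$ and use Lemma~\ref{lem:lg}.

Now let $h(x,\xi)=x+p(\xi)$. The problem is strictly feasible, and $x^*=f^{\min}=0$. The cone $\QM[g]_{2k}$ is closed because $U$ has interior points \cite[Chapter~4]{Mar08}. Hence $f_k^{sos}>0$ for every $k$. Termination would imply $f_k^{sos}=f^{\min}$, so it does not occur.
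\end{proof}

These examples also limit the definition of a mild zero. The example for $(4,4)$ has corank four and a positive definite residual quartic. Example~\ref{ex:quintic} has corank three, and its residual quartic $(v_1^2+v_2^2)^2$ has a single zero, of multiplicity four.

\subsection{Infinitely many zeros}
Finiteness cannot be dropped from Theorem~\ref{thm:quartic}. The next example uses Steiner's Roman surface. Its obstruction, the failure to lie in the square of an ideal, is of the kind used by Benoist \cite{Ben22}.

\begin{example}
Let $g=20-\|\xi-(3,3,3)\|^2$ and
\[
p=\xi_1^2\xi_2^2+\xi_2^2\xi_3^2+\xi_3^2\xi_1^2-\xi_1\xi_2\xi_3 .
\]
The quartic part is at least $|\xi_1\xi_2\xi_3|\sum|\xi_i|$, and $\sum\xi_i\ge9-\sqrt{60}>1$ on $U$. So $p\ge0$ on $U$. It vanishes on the three coordinate axes, each of which meets the interior of $U$. If $p=\sum a_i^2+g\sum b_i^2$, then all $a_i$ and $b_i$ vanish on these axes, so they have no constant or linear terms. This contradicts the presence of $\xi_1\xi_2\xi_3$ in $p$.
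\end{example}

\section{Conclusion and Discussions}\label{sc:con}

For quartic perturbations in three random variables, and cubic ones in at most five, the algorithm of \cite{RYZZ} terminates on every strictly feasible instance that has a minimizer with finitely many active scenarios. No certificate or nondegeneracy condition has to be assumed. In any dimension and degree, the same holds when the active scenarios are mild zeros.

Two questions remain. The first is the pair $(6,3)$. The proof of Theorem~\ref{thm:cubic} covers every zero in that case, except boundary zeros at which the Hessian of $\varphi(y,0)$ has rank exactly two. The second is whether Theorem~\ref{thm:germ} holds whenever $\psi_4$ is not the square of a semidefinite quadratic form.

\begin{thebibliography}{99}

\bibitem{Ben22}
Benoist, O.: On the bad points of positive semidefinite polynomials. \emph{Math. Z.}, 300, 3383--3403 (2022)

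\bibitem{B26}
Blomenhofer, A.T., Gribling, S., Henrion, D., Korda, M., Kumar, P., Magron, V., Slot, L., Vargas, L.F., Vera, J.: Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638 (2026)

\bibitem{BR75}
Bochnak, J., Risler, J.-J.: Le th\'eor\`eme des z\'eros pour les vari\'et\'es analytiques r\'eelles de dimension 2. \emph{Ann. Sci. \'Ecole Norm. Sup.}, 8, 353--363 (1975)

\bibitem{CLR80}
Choi, M.-D., Lam, T.-Y., Reznick, B.: Real zeros of positive semidefinite forms I. \emph{Math. Z.}, 171, 1--26 (1980)

\bibitem{Eis95}
Eisenbud, D.: \emph{Commutative Algebra with a View Toward Algebraic Geometry}. Springer, New York (1995)

\bibitem{Fer02}
Fernando, J.F.: Positive semidefinite germs in real analytic surfaces. \emph{Math. Ann.}, 322, 49--67 (2002)

\bibitem{Hil88}
Hilbert, D.: \"Uber die Darstellung definiter Formen als Summe von Formenquadraten. \emph{Math. Ann.}, 32, 342--350 (1888)

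\bibitem{Hild22}
Hildebrand, R.: Semi-definite representations for sets of cubics on the two-dimensional sphere. \emph{J. Optim. Theory Appl.}, 195 (2022)

\bibitem{Hua26}
Huang, L.: Quantitative bounds on the exact relaxation order of the Sum-of-Squares hierarchy. arXiv:2612.20930 (2026)

\bibitem{HNY}
Huang, L., Nie, J., Yuan, Y.-X.: Finite convergence of Moment-SOS relaxations with non-real radical ideals. arXiv:2309.15398 (2023)

\bibitem{Mar08}
Marshall, M.: \emph{Positive Polynomials and Sums of Squares}. American Mathematical Society, Providence (2008)

\bibitem{Nie13}
Nie, J.: Certifying convergence of Lasserre's hierarchy via flat truncation. \emph{Math. Program.}, 142, 485--510 (2013)

\bibitem{Nie14}
Nie, J.: Optimality conditions and finite convergence of Lasserre's hierarchy. \emph{Math. Program.}, 146, 97--121 (2014)

\bibitem{Nie15}
Nie, J.: Linear optimization with cones of moments and nonnegative polynomials. \emph{Math. Program.}, 153, 247--274 (2015)

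\bibitem{PT07}
P\'olik, I., Terlaky, T.: A survey of the S-lemma. \emph{SIAM Rev.}, 49, 371--418 (2007)

\bibitem{RYZZ}
Rao, B., Yang, L., Zhou, G., Zhong, S.: Robust approximation of chance constrained optimization with polynomial perturbation. arXiv preprint (2022)

\bibitem{Sch00}
Scheiderer, C.: Sums of squares of regular functions on real algebraic varieties. \emph{Trans. Amer. Math. Soc.}, 352, 1039--1069 (2000)

\bibitem{Sch03}
Scheiderer, C.: Sums of squares on real algebraic curves. \emph{Math. Z.}, 245, 725--760 (2003)

\bibitem{Sch06}
Scheiderer, C.: Sums of squares on real algebraic surfaces. \emph{Manuscripta Math.}, 119, 395--410 (2006)

\bibitem{Sek15}
Sekiguchi, Y.: Notes on optimality conditions using Newton diagrams and sums of squares. \emph{Serdica Math. J.}, 41 (2015)

\bibitem{Ste79}
Stengle, G.: Integral solution of Hilbert's seventeenth problem. \emph{Math. Ann.}, 246, 33--39 (1979)

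\end{thebibliography}
\end{document}
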